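# Shared or separate attractors: maximum entropy connectivity of gain-modulated linear recurrent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of flexible computation often assume that recurrent connectivity is a random matrix plus a low-rank term whose loadings form Gaussian populations. We derive this form by maximizing entropy over the full $N\times N$ matrix. We consider gain-modulated linear networks with binary gains in prescribed proportions. In each context the network must carry a prescribed linear latent system, whose eigenvalues lie outside the random bulk.

As $N\to\infty$, we prove that the entropy cost of the task is the minimum of an explicit function of finitely many variables. A typical solution has the form above, up to an error that vanishes in Frobenius norm. For context-dependent integration we find a sharp transition in the bulk radius $\rho$. Contexts use orthogonal modes above a critical radius and overlapping modes below it, although the task asks for no overlap.

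For two contexts, equally frequent gain patterns and input scale $\sigma^2\ge2$, we solve the model completely. The critical point is $\rho_*^2=2(\sigma^2-1)/(3\sigma^2+5)$. Above it, three quarters of the selection is due to selection-vector modulation, whereas input modulation dominates as $\rho\to0$. For equally frequent patterns and many contexts, with $N\to\infty$ taken first, $K$ integrators cost an entropy per neuron of order $K^{2/3}$ beyond that of aligning the inputs.

## Significance Statement

Many different recurrent circuits perform the same flexible task, and it is unclear which of their features are generic. For networks that are linear in each context and switch neurons on or off between contexts, we determine what almost every large solution looks like. The strength of random connectivity controls whether contexts reuse an integrator. With two contexts, it also sets the balance between gating the inputs and changing the recurrent dynamics.

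## 1 Introduction

In context-dependent decision making, a circuit integrates one stimulus and ignores the others, according to a cue [1]. Three questions about such circuits have been studied mostly by training networks:

- Why is their connectivity well described by a random matrix plus a low-rank term with Gaussian-mixture loadings [2–4]?
- Does the context act on the inputs or on the recurrent dynamics [1,5]?
- When do different contexts reuse an attractor [6]?

Hruza and Ostojic [7] proposed to replace training by the maximum entropy principle [8]. For feed-forward gain-modulated linear networks they obtained a mixture of Gaussians indexed by gain patterns. They noted that the method applies to unit-rank recurrent networks, and left general recurrent networks open. There the constraints couple all neurons, so they are no longer moments of a single-neuron distribution.

The closest later or parallel work uses Bayesian mean-field theory. Schutzeichel et al. [9] obtain non-Gaussian loadings in nonlinear networks whose rank is fixed in advance. Bauer et al. [10] and Clark et al. [11] describe full-rank networks through saddle-point equations for activity kernels. For linear networks, the action in [10] contains a Gaussian Kullback–Leibler divergence, as ours does, and produces a transition in the coherence across time steps. In random matrix theory, eigenvalues of a single Gaussian matrix were counted in [12], and conditioning one matrix on an outlier is studied in [13]. Our problem conditions several overlapping submatrices at once.

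Here we solve the maximum entropy problem for full-rank recurrent networks with prescribed binary gains, and answer the three questions in this setting. Theorem 1 derives the low-rank Gaussian-mixture structure for general linear latent tasks with eigenvalues outside the bulk. The resulting variational problem is not convex, but we can control its global minima. This yields a transition between shared and separate modes (Theorem 2), a complete solution for two contexts (Theorem 3), and a scaling law for many contexts (Theorem 4). The proofs are in the appendices.

## 2 Maximum entropy recurrent networks

### 2.1 Gain-modulated dynamics

Each of $N$ neurons has a gain pattern $D\in\{0,1\}^K$, which we identify with the set of contexts in which it is active. Population $D$ contains $N_D$ neurons, with $N_D/N\to p_D>0$. We assume that the active fraction $p=\sum_{D\ni c}p_D$ is the same in every context. We call the gains *uniform* if $p_D=2^{-K}$.

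Let $\Pi_D$ be the coordinate projection onto population $D$, and let $\Gamma_c=\sum_{D\ni c}\Pi_D$. In context $c$ the activity is supported on the active neurons and obeys

$$\dot x=-x+\Gamma_c\,(Jx+Iu(t)),\tag{1}$$

with $J\in\mathbb R^{N\times N}$ and $I\in\mathbb R^{N\times M}$. This is a threshold-linear network linearized in each context. We write $J_c$ for the submatrix of $J$ on the active neurons.

### 2.2 Task constraints

A task assigns to each context a latent system $\dot\kappa=-\kappa+A_c\kappa+B_cu$ of dimension $d_c$. The network carries this system if some $V_c\in\mathbb R^{N\times d_c}$, with orthonormal columns supported on the active neurons, satisfies

$$V_c^TJ\Gamma_c=A_cV_c^T,\qquad V_c^TI/\sqrt N=B_c .\tag{2}$$

Indeed $\kappa=V_c^Tx/\sqrt N$ then follows the latent system for every input and at all times. Orthonormality fixes the effect of independent neural noise on $\kappa$, so $B_c$ specifies a signal-to-noise ratio. The frames $V_c$ are not prescribed.

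The *integration task* has $M=K$, $d_c=1$, $A_c=1$ and $B_c=e_c^T$, so that $\dot\kappa=u_c$. We then write $v_c$ for $V_c$. The second condition in (2) is the task constraint of [7], with $\sqrt N v_c$ in place of the gain-modulated readout.

We set $d=\sum_cd_c$, $V=(V_1,\dots,V_K)$ and $A=\bigoplus_cA_c$. We stack the $B_c$ into a $d\times M$ matrix $B$ with columns $b_a$.

### 2.3 The ensemble of solutions

Under scale constraints alone, the maximum entropy law $\mathbb P$ has independent entries $J_{ij}\sim\mathcal N(0,g^2/N)$ and independent columns $I_a$ uniform on the sphere of radius $\sigma\sqrt N$. The eigenvalues of $J_c$ then fill a disc, the *bulk*, of radius $\rho=g\sqrt p$. Throughout we assume

$$|\lambda|>\rho\ \text{ for every eigenvalue }\lambda\text{ of }A,\qquad |b_a|<\sigma\ \text{ for every }a.\tag{3}$$

For the integration task this means $\rho<1<\sigma$.

Fix a tolerance $\varepsilon=\varepsilon_N\to0$ with $\log\varepsilon_N=o(N)$. We call $V$ an *$\varepsilon$-witness* if (2) holds for some matrices $A',B'$ within Frobenius distance $\varepsilon$ of $A,B$. Let $\Omega$ be the event that a witness exists.

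Among all laws supported on $\Omega$, the conditional law $\mathbb P(\,\cdot\mid\Omega)$ uniquely maximizes the entropy relative to $\mathbb P$. We call a sample from it a *maximum entropy network*, and we call $-N^{-1}\log\mathbb P(\Omega)$ the *entropy cost* of the task.

## 3 Maximum entropy distribution

### 3.1 Low-rank structure and Gaussian populations

The order parameters are the overlaps of the latent directions inside each population,

$$S_D=V^T\Pi_DV,\qquad C=\sum_DS_D=V^TV .$$

On $A$, $C$ and $V$, a subscript $D$ keeps only the $d_D$ latent indices of the contexts in $D$. We write $C_D^{-1}$ for $(C_D)^{-1}$. The matrix $S_D$ vanishes outside these indices, and we regard it as $d_D\times d_D$. Such matrices are padded with zeros in sums, and the empty pattern contributes nothing.

The family $S=(S_D)$ ranges over the compact set $\mathcal S$ defined by $S_D\succeq0$ and $C_{cc}=\mathrm{Id}$. With $f(t)=t-1-\log t$, define

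$$F(S)=\frac12\sum_Dp_D\operatorname{Tr}f\!\left(\frac{C_D^{-1}A_DS_DA_D^T}{g^2p_D}\right)+T(C),\qquad
T(C)=-\frac12\sum_a\log\!\left(1-\frac{b_a^TC^{-1}b_a}{\sigma^2}\right).\tag{4}$$

We set $F=\infty$ if some $S_D$ is singular or some $b_a^TC^{-1}b_a\ge\sigma^2$. The first term is the cost of the recurrent dynamics, and $T$ is the cost of aligning the inputs.

**Theorem 1.** *Assume (3). Let $(J,I)$ be a maximum entropy network and $V$ any measurably chosen witness. As $N\to\infty$, with random quantities converging in probability:*

**(a)** *The entropy cost converges to $\min_{\mathcal S}F$.*

**(b)** *The distance from $S(V)$ to the set of minimizers of $F$ tends to zero.*

**(c)** *After rotating each $V_c$ within its span by $o(1)$, one can construct a matrix $G$ with i.i.d. $\mathcal N(0,g^2/N)$ entries, independent of $(V,I)$, such that*

$$\big\|J-G-VZ^T\big\|_F\to0,\qquad Z^T=\sum_DC_D^{-1}\big(A_DV_D^T-V_D^TG\big)\Pi_D .\tag{5}$$

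*Write $VZ^T=mn^T/N$, with $m=\sqrt NV$ and $n=\sqrt NZ$. In population $D$, the empirical law of the rows $(m_i,n_i,I_i)$ approaches, together with its second moments, the Gaussian law of*

$$m\sim\mathcal N(0,S_D/p_D),\qquad n=C_D^{-1}(A_Dm-\xi),\qquad I_a=b_a^TC^{-1}m+\zeta_a .\tag{6}$$

*Here $m$, $\xi\sim\mathcal N(0,g^2C_D)$ and the $\zeta_a\sim\mathcal N(0,\sigma^2-b_a^TC^{-1}b_a)$ are independent.*

**(d)** *Up to $o(1)$, the spectrum of $J_c$ consists of points in the disc $|z|\le\rho$ and, with multiplicity, of the eigenvalues outside this disc of*

$$R_c=\sum_{D\ni c}C_D^{-1}A_DS_D .\tag{7}$$

The ensemble imposes no low-rank structure, so the model class of [2–4] appears here as a consequence of the task. The low-rank term has rank at most $d$ and is correlated with the random part, a situation analysed in [14].

### 3.2 Shared and separate modes

One candidate minimizer is the *separate solution* $S^0_D=(p_D/p)\,\mathrm{Id}$. It has $C=\mathrm{Id}$, so the contexts use mutually orthogonal subspaces, each spread evenly over the active neurons. Overlapping subspaces allow the same synapses to serve several contexts. However, they are rarer, and they make the inputs harder to separate.

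**Theorem 2.** *Suppose that each stimulus drives only one context, so that each $b_a$ is supported in one block. There is a threshold $\rho_*\in[0,\infty]$ such that, in the range (3):*

- *for $\rho>\rho_*$, the only minimizer of $F$ is $S^0$;*
- *for $\rho<\rho_*$, every minimizer has $C\ne\mathrm{Id}$.*

*For the integration task with $K\ge2$, one has $0<\rho_*<1$.*

By Theorem 1(b), the overlaps between contexts vanish with high probability above the threshold. Below it, some overlap stays bounded away from zero.

### 3.3 Two contexts

We now take the integration task with $K=2$, as in [1,5]. Let $r=v_1\cdot v_2$. The ensemble is invariant under $I_2\to-I_2$, which reverses $r$, so we orient the second stimulus to make $r\ge0$. Let $\mu_c$ be the squared norm of $v_c$ on the neurons active only in context $c$.

We call a network *stable* if each $J_c$ has a simple eigenvalue within $\varepsilon$ of $1$ and all its other eigenvalues have real part below $1$. The corresponding right eigenvector $\ell_c$, oriented by $\ell_c\cdot v_c>0$, is the direction of the line attractor.

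The *selection vector* $s_c=J^Tv_c$ is the corresponding left eigenvector of $\Gamma_cJ$. The effective input of the first stimulus is $i_c=\Gamma_cI_1/\sqrt N$. Following Pagan et al. [5], we split the effect of the context as

$$s_1\cdot i_1-s_2\cdot i_2=\underbrace{\tfrac12(s_1+s_2)\cdot(i_1-i_2)}_{\text{input modulation}}+\underbrace{\tfrac12(s_1-s_2)\cdot(i_1+i_2)}_{\text{selection-vector modulation}} .\tag{8}$$

The left side tends to $1$ by (2).

**Theorem 3.** *Consider the integration task with $K=2$, uniform gains, $\sigma^2\ge2$ and $0<\rho<1$. Put $\eta=1/(\sigma^2-1)$.*

**(a)** *In probability, $\mu_1,\mu_2\to\mu$ and $r^2\to h/(\mu+h)$, where $(\mu,h)$ is the unique minimizer, over $0<\mu<1$ and $h\ge0$, of*

$$\Psi(\mu,h)-\frac{2h}{\rho^2},\qquad \Psi=-\log\mu-\frac12\log\big[(1-\mu)^2-h(2-\mu)\big]-4\log\Big(1-\frac{\eta h}{\mu}\Big).\tag{9}$$

*Here $\Psi=\infty$ where a logarithm is undefined. The threshold is*

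$$\rho_*^2=\frac{2(\sigma^2-1)}{3\sigma^2+5}.\tag{10}$$

*Write $r$ also for the limiting overlap. For $\rho\ge\rho_*$ we have $(r,\mu)=(0,\frac12)$. As $\rho$ decreases from $\rho_*$ to $0$, $r$ increases continuously from $0$ to $\sqrt{1-\sigma^{-2}}$. At onset, $r\asymp\sqrt{\rho_*-\rho}$.*

**(b)** *The network is stable with probability tending to one, and*

$$\cos(\ell_1,\ell_2)\to\frac{1-\rho^2}{1-\rho^2/2}\cdot\frac{r\,(3-2\mu+r^2)}{1+(3-\mu)r^2}.\tag{11}$$

**(c)** *Input modulation converges to*

$$\frac{\mu\,(1+r)}{2(1-r)}\in(0,1).\tag{12}$$

*This equals $\frac14$ for $\rho\ge\rho_*$ and tends to $\frac12\big(1+\sqrt{1-\sigma^{-2}}\big)$ as $\rho\to0$.*

Stability was not imposed, but it holds for almost all solutions. The two line attractors are asymptotically orthogonal exactly when $\rho\ge\rho_*$. Both selection mechanisms are always present, in deterministic proportions.

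### 3.4 Large number of contexts

For the integration task, aligning the inputs costs at least $T_0=-\frac K2\log(1-\sigma^{-2})$. With uniform gains, the separate solution costs an additional $Kf(\rho^{-2})/4$. Sharing changes the order of this additional cost.

**Theorem 4.** *Consider the integration task with uniform gains and fixed $0<\rho<1<\sigma$. As $K\to\infty$,*

$$\min F-T_0\asymp K^{2/3},$$

*and every minimizer satisfies*

$$\lambda_{\max}(C)\asymp K^{2/3},\qquad\Big(\frac1{K^2}\sum_{c\ne c'}C_{cc'}^2\Big)^{1/2}\asymp K^{-1/3}.$$

*The implied constants depend only on $\rho$ and $\sigma$. In particular $\rho_*\to1$. If the ensemble is also conditioned on stability, the same orders hold for the cost and for the typical overlaps, with $N\to\infty$ taken first.*

Pairs of contexts are thus nearly orthogonal on average, yet together they share a large collective mode.

## 4 Discussion

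For gain-modulated linear networks with binary gains, entropy maximization produces low-rank structure and Gaussian populations without any assumption on the rank. It also selects among solutions of the same task. With two contexts, weak random connectivity gives overlapping attractors and mostly input modulation, as in the low-rank models of [4]. Strong random connectivity gives mostly selection-vector modulation, the mechanism emphasized in [1]. These comparisons are qualitative, and we prove nothing about gradient descent.

Several restrictions remain. The proportions of the gain patterns are prescribed, whereas [7] also optimizes over them. We place no constraint on a readout, so the overlap below $\rho_*$ is spontaneous. The analysis in [5] assumes parallel line attractors, and a readout constraint would be needed for a direct comparison with it. For $K\ge3$ we have not shown that every minimizer in the shared phase is stable, although (7) reduces this to a finite calculation. Continuous gains and nonlinear latent dynamics are open.

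## Appendix A. Maximum entropy calculation

This appendix proves Theorem 1. "With high probability" (w.h.p.) means with probability tending to one. We write $N_c=\operatorname{Tr}\Gamma_c$. The matrix $G$ has i.i.d. $\mathcal N(0,g^2/N)$ entries, and $G_c$ is its submatrix on the neurons active in context $c$.

### A.1 Recap on Gaussian matrices

We use Gaussian concentration for Lipschitz functions and three published results.

- **Norms of powers** [15]. For fixed $k$, $\|G_c^k\|\le(k+1)\rho^k+o(1)$ w.h.p.
- **Transport inequality** [16]. If $Q$ is an isotropic Gaussian law of variance $s^2$ on an affine space, then $W_2(P,Q)^2\le2s^2\,\mathrm{KL}(P\|Q)$ for every law $P$.
- **Kac–Rice formula** [17]. Let $X$ be a smooth Gaussian field from an open subset of $\mathbb R^k$ to $\mathbb R^k$, with nondegenerate marginals and almost surely nondegenerate zeros. For nonnegative weights $w$,
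$$\mathbb E\sum_{X(t)=0}w(t)=\int\mathbb E\big[w(t)\,|\det X'(t)|\;\big|\;X(t)=0\big]\,p_{X(t)}(0)\,dt .$$
Our weights depend on $t$ and on finitely many random variables. The formula is therefore an identity of measures, and extends from continuous to measurable weights.

Call a vector *admissible* if it is obtained from deterministic vectors of bounded norm by a fixed number of bounded linear combinations, projections $\Pi_D$ and multiplications by $G$.

**Lemma 1.** *(i) If $y,y'$ are admissible and $x$ is deterministic and bounded, then in probability*
$$x^TGy\to0,\qquad(Gy)^T\Pi_D(Gy')-g^2p_D\,y\cdot y'\to0 .$$

*(ii) For $\rho'>\rho$ there is a constant $L$ such that w.h.p. $\|G_c^k\|\le L\rho'^{\,k}$ for all $k$. This remains true if $G_c$ is perturbed by $o(1)$ in norm.*

*(iii) $N^{-1}\log|\det(z-G_c)|\to p\log|z|$ in probability, uniformly on compact subsets of $\{|z|>\rho\}$.*

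*Proof.* (i) We condition successively, as in [18]. Apply Gram–Schmidt to the vectors that get multiplied by $G$, in their order of appearance. Each resulting unit vector $q_j$ is a function of $Gq_1,\dots,Gq_{j-1}$ and is orthogonal to $q_1,\dots,q_{j-1}$. Hence the $Gq_j$ are i.i.d. $\mathcal N(0,g^2\,\mathrm{Id}/N)$. Expand $y,y'$ in the $q_j$ and use the law of large numbers.

(ii) Choose $k_0$ with $(k_0+1)\rho^{k_0}<\rho'^{\,k_0}$ and use submultiplicativity.

(iii) We have
$$\log|\det(z-G_c)|=N_c\log|z|-\operatorname{Re}\sum_{k\ge1}\frac{\operatorname{Tr}G_c^k}{kz^k}.$$
The diagonal entries of $G_c^k$ are identically distributed, are bounded by $\|G\|^k$, and tend to zero by (i). So $N^{-1}\operatorname{Tr}G_c^k\to0$ in $L^1$. Part (ii) controls the tail of the series. ∎

### A.2 Counting witnesses

Define a measure $\mathbb M_\varepsilon$ on triples $(J,I,V)$ as follows. Draw $(J,I)$ from $\mathbb P$, and sum over all tuples of $d_c$-dimensional invariant subspaces of the $J_c^T$. Draw a uniform orthonormal basis $V_c$ of each subspace, and keep the triple if $V$ is an $\varepsilon$-witness.

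The spectra are almost surely simple, so there are at most $N^d$ tuples. Thus, for any event $\mathcal E$ concerning $(J,I)$,

$$\mathbb P(\Omega\cap\mathcal E)\ge N^{-d}\,\mathbb M_\varepsilon(\mathcal E).\tag{A.1}$$

For a bound in the other direction, take a maximum entropy network and its chosen witness. Multiply each $V_c$ on the right by a Haar orthogonal matrix conditioned to lie within $\delta\varepsilon$ of the identity. For a small constant $\delta$, the result is a $2\varepsilon$-witness. The conditioning has probability $e^{-o(N)}$, so the law $\widehat{\mathbb P}$ of the rotated triple satisfies

$$\widehat{\mathbb P}\le e^{o(N)}\,\mathbb M_{2\varepsilon}/\mathbb P(\Omega).\tag{A.2}$$

We compute $\mathbb M_\varepsilon$ by the Kac–Rice formula, in local charts of a product of Grassmannians. Complete $V_c$ by $V_c^\perp$ to an orthonormal basis on the active neurons. The subspaces are invariant when all the fields $V_c^TJV_c^\perp$ vanish.

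These fields are jointly nondegenerate where $C$ is invertible. Almost surely there is no zero elsewhere. Indeed, $C\succeq\bigoplus_cS_{\{c\}}$. The law of $J_c$ is orthogonally invariant, so almost surely none of its invariant subspaces lies in the null set where $S_{\{c\}}$ is singular.

Put $A_c'=V_c^TJV_c$ and $J_c'=(V_c^\perp)^TJV_c^\perp$. Moving $V_c$ by $V_c^\perp Y^T$ changes the field by $YJ_c'-A_c'Y$. The Jacobian is therefore $|\det A|^{pN}\mathcal D$, where

$$\mathcal D=|\det A|^{-pN}\prod_c\ \prod_{\lambda\in\operatorname{spec}A_c'}|\det(\lambda-J_c')| .$$

Conditioning also on $A'$ and on $B'=V^TI/\sqrt N$, we obtain $\mathbb M_\varepsilon=\mathcal D\,\nu_\varepsilon$, with

$$\nu_\varepsilon=\mathrm{vol}\cdot|\det A|^{pN}\,q(V,A',B')\;dV\,dA'\,dB'\;Q_{V,A',B'}(dJ,dI).\tag{A.3}$$

Here $\mathrm{vol}$ is the volume of the product of Grassmannians, $dV$ is Haar probability, and $A',B'$ range over the tolerance balls. The function $q$ is the density of $\big((V_c^TJ\Gamma_c)_c,\,V^TI/\sqrt N\big)$ at the point $\big((A_c'V_c^T)_c,\,B'\big)$, and $Q$ is the corresponding conditional law.

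For a neuron $j$ in population $D$, the constraint on column $j$ of $J$ reads $V_D^TJe_j=A_D'V_D^Te_j$. Hence under $Q$ the matrices $J$ and $I$ are independent, and

$$J=G+VZ^T,\qquad \frac{I_a}{\sqrt N}=VC^{-1}b_a'+\sqrt{\sigma^2-b_a'^TC^{-1}b_a'}\;\theta_a .\tag{A.4}$$

Here $Z$ is given by (5) with $A'$ in place of $A$. The $\theta_a$ are independent uniform unit vectors orthogonal to $V$.

### A.3 Integration over the overlaps

**Lemma 2.** *The function $e^{-F}$ is continuous on $\mathcal S$ and not identically zero. For closed $\mathcal K\subset\mathcal S$, fixed $k\ge0$, and $S^*$ with $F(S^*)<\infty$,*

$$\limsup_N\frac1N\log\int_{S\in\mathcal K}\|C^{-1}\|^k\,d\nu_\varepsilon\le-\min_{\mathcal K}F,\qquad\nu_\varepsilon\big(|S-S^*|\le1/N\big)\ge e^{-NF(S^*)-o(N)}.$$

*Proof.* Lebesgue measure on the $N_D\times d_D$ block of $V$ in population $D$ induces a multiple of the Wishart measure $(\det S_D)^{(N_D-d_D-1)/2}dS_D$. Haar measure is obtained by conditioning on $C_{cc}=\mathrm{Id}$, which is linear in $S$. So the Haar density on $\mathcal S$ is proportional to the product of these determinants.

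The inequality
$$\sum_Dp_D\log\det(pS_D/p_D)\le\sum_D(p\operatorname{Tr}S_D-p_Dd_D)=0$$
is an equality at $S^0$. By Laplace's method, the normalizing constant is therefore $\prod_D(p_D/p)^{Np_Dd_D/2}e^{o(N)}$.

The Gaussian and spherical densities give

$$q=N^{O(1)}\prod_D\Big[\det\Big(\frac{2\pi g^2}NC_D\Big)^{-\frac{N_D}2}e^{-\frac N{2g^2}\operatorname{Tr}(C_D^{-1}A_D'S_DA_D'^T)}\Big]\ (\det C)^{-\frac M2}\prod_a\Big(1-\frac{b_a'^TC^{-1}b_a'}{\sigma^2}\Big)_+^{\frac{N-d-2}2}.$$

Stirling's formula gives $\mathrm{vol}=N^{O(1)}\prod_c(2\pi e/N_c)^{N_cd_c/2}$. Since $\sum_DN_Dd_D=\sum_cN_cd_c$, the powers of $N$ in $q$ and in $\mathrm{vol}$ cancel up to $N^{O(1)}$.

Now multiply the factors in (A.3), using $\sum_Dp_Dd_D=pd$ and $\sum_Dp_D\log|\det A_D|=p\log|\det A|$. The $N$-th root of the density of $(S,A',B')$ converges to $e^{-F(S)}$, uniformly on sets where all $S_D$ are bounded below.

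To treat the boundary, let $\omega=\prod_D\det(C_D^{-1}S_D)$. Because $S_D\preceq C_D$, we have $S_D\succeq\omega C_D$. The singleton patterns then give $C\succeq\omega\,\mathrm{Id}$, and hence $S_D\succeq\omega^2\,\mathrm{Id}$. It follows that the density times $\|C^{-1}\|^k$ is at most $e^{LN}\omega^{N/L}$, for a constant $L$ and large $N$. Likewise $e^{-F}\le e^L\omega^{1/L}$.

So $e^{-F}$ is continuous, and the region $\{\omega<\delta\}$ is negligible at any exponential rate once $\delta$ is small. The balls involved have volume $e^{o(N)}$, and both estimates follow. Finally, $F(S^0)<\infty$ by (3). ∎

### A.4 The determinant

**Lemma 3.** *For a constant $k$, $\mathbb E_Q\mathcal D^2\le e^{o(N)}\|C^{-1}\|^k$, uniformly in $V,A',B'$. If $S(V)\to S^*$ with $F(S^*)<\infty$, then $\mathcal D\ge e^{-o(N)}$ w.h.p. under $Q$.*

*Proof.* Fix an eigenvalue $\lambda$ of $A_c'$. By (3), it stays in a compact subset of $\{|z|>\rho\}$. Let $X=\lambda-G_c$. Let $Y$ act as $\lambda-J_c'$ on the span of $V_c^\perp$, and as the identity on the span of $V_c$. By (A.4), $Y-X$ has rank at most $3d$ and norm $O\big(\|C^{-1}\|(1+\|G\|)\big)$.

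*Upper bound.* We regularize the determinant, as in [19]. For $t>0$, let $\Phi_t=\frac12\log\det(XX^*+t^2)$. The matrix $(XX^*+t^2)^{-1/2}Y$ is a contraction plus a matrix of rank at most $3d$. Therefore

$$|\det Y|\le e^{\Phi_t}\big(1+\|Y-X\|/t\big)^{3d}.$$

By Lemma 1, w.h.p. $\|X^{-1}\|=O(1)$ and $\Phi_t\le N\big(p\log|\lambda|+O(t^2)+o(1)\big)$.

As a function of the standard Gaussian entries of $G$, $\Phi_t$ is Lipschitz with constant $g/(2t)$. By concentration, the same bound holds for $j^{-1}\log\mathbb Ee^{j\Phi_t}$, for each fixed $j$. All moments of $\|G\|$ are bounded. Apply Hölder's inequality over the $d$ eigenvalues, and then let $t\to0$.

*Lower bound.* Take $\delta>0$ with $S_{\{c'\}}\succeq\delta\,\mathrm{Id}$ for all $c'$. Let $x$ be a unit vector in the span of $V_c^\perp$. For $\alpha\in\mathbb R^d$, let $\alpha'$ be its part outside block $c$. Restricting $x-V\alpha$ to the populations $\{c'\}$ with $c'\ne c$, or projecting it on $x$, gives

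$$|x-V\alpha|\ge\max\big(\sqrt\delta\,|\alpha'|,\ 1-\sqrt d\,|\alpha'|\big).$$

So $x$ stays at a positive distance from the span of $V$. Under $Q$, the columns of $(V_c^\perp)^TJ$ are independent, and their covariances are therefore at least $(\delta'/N)\,\mathrm{Id}$ for a constant $\delta'>0$. Consequently $J_c'$ is the sum of a matrix with i.i.d. $\mathcal N(0,\delta'/N)$ entries and an independent matrix.

We bound the least singular value by a standard argument (cf. [20]). The distance from a column of $\lambda-J_c'$ to the span of the others is at least the modulus of its product with a unit normal. The real or the imaginary part of this normal has norm at least $1/\sqrt2$. The distance is thus below $N^{-2}$ with probability $O(N^{-3/2})$. A union bound gives $s_{\min}(Y)\ge N^{-5/2}$ w.h.p.

Interlacing of singular values now yields $|\det Y|\ge|\det X|\,\big(s_{\min}(Y)/\|X\|\big)^{3d}$. Lemma 1(iii) concludes the proof. ∎

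### A.5 Entropy cost and concentration

Let $F(S^*)<\infty$. Let $\mathcal E_N$ be events whose $Q$-probability tends to one whenever $S(V)\to S^*$. By (A.1) and the lower bounds in Lemmas 2 and 3,

$$\mathbb P(\Omega\cap\mathcal E_N)\ge e^{-NF(S^*)-o(N)}.\tag{A.5}$$

By (A.2) and the upper bounds, for closed $\mathcal K$,

$$\limsup_N\frac1N\log\Big[\mathbb P(\Omega)\,\widehat{\mathbb P}(S\in\mathcal K)\Big]\le-\min_{\mathcal K}F.\tag{A.6}$$

The rotation changes $S$ by $o(1)$, so these two bounds prove (a) and (b). In particular, $\|C^{-1}\|=O(1)$ w.h.p.

### A.6 Decomposition of the connectivity

Let $\bar\nu$ be $\nu_{2\varepsilon}$ normalized to a probability. By (A.2) and part (a), the density of $\widehat{\mathbb P}$ with respect to $\bar\nu$ is at most $e^{o(N)}\mathcal D$. By Lemmas 2 and 3, its second moment is $e^{o(N)}$. The Cauchy–Schwarz and Jensen inequalities give

$$\widehat{\mathbb P}(\mathcal E)\le e^{o(N)}\,\bar\nu(\mathcal E)^{1/2},\qquad\mathrm{KL}(\widehat{\mathbb P}\,\|\,\bar\nu)=o(N).\tag{A.7}$$

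Given $(V,A',I)$, the law of $J$ under $\bar\nu$ is an isotropic Gaussian of variance $g^2/N$ on an affine space. By the chain rule for relative entropy and the transport inequality, $J$ can be coupled to a matrix $\tilde J$ with this conditional law, in such a way that

$$\mathbb E\|J-\tilde J\|_F^2\le\frac{2g^2}N\,o(N)\to0 .$$

Resampling the constrained coordinates of $\tilde J$ produces a matrix $G$, independent of $(V,A',I)$, for which $\tilde J$ is given by (A.4). Replacing $A'$ by $A$ changes $VZ^T$ by $o(1)$. This proves (5).

Under $\bar\nu$ and given $S$, the block of $V$ in population $D$ is a Haar frame multiplied by $S_D^{1/2}$, and $I$ is given by (A.4). Represent these frames and the $\theta_a$ by Gram–Schmidt applied to Gaussian vectors. The Gram matrices of those vectors, and the averages of bounded Lipschitz functions over their rows, satisfy the law of large numbers with exponentially small error probability.

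This gives the stated law of $(m_i,I_i)$ under $\bar\nu$, and (A.7) transfers it to $\widehat{\mathbb P}$. Given $(V,I)$, the rows of $\sqrt N\,G^TV$ are i.i.d. $\mathcal N(0,g^2C)$. This gives the law of $n_i$ and proves (c).

For (d) we use the determinant argument for outliers [21]. Write $J_c=G_c'+\Gamma_cVZ^T\Gamma_c$, with $\|G_c'-G_c\|\to0$. Fix $\rho'>\rho$. By Lemma 1(ii), w.h.p. $z-G_c'$ is invertible for all $|z|\ge\rho'$, and then

$$\frac{\det(z-J_c)}{\det(z-G_c')}=\det\big(\mathrm{Id}-Z^T\Gamma_c(z-G_c')^{-1}\Gamma_cV\big).$$

Condition on $V$, expand the resolvent in powers, and insert (5). By Lemma 1(i), every term containing $G$ tends to zero. Lemma 1(ii) controls the tail. Hence, uniformly on $|z|\ge\rho'$,

$$Z^T\Gamma_c(z-G_c')^{-1}\Gamma_cV=R_c/z+o(1).\tag{A.8}$$

Hurwitz's theorem, applied along subsequences on which $S$ converges, gives (d). The same argument applies under $Q$ when $S(V)\to S^*$. ∎

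## Appendix B. Existence of the transition

We prove Theorem 2. Let $M_D=pC_D^{-1}S_D/p_D$. Expanding (4) gives

$$F(S)-F(S^0)=U(S)-\frac{H(S)}{2g^2},$$

where neither of the following functions depends on $g$:

$$U=-\frac12\sum_Dp_D\log\det M_D+T(C)-T(\mathrm{Id}),\qquad H=\|A\|_F^2-\sum_D\operatorname{Tr}(C_D^{-1}A_DS_DA_D^T).$$

Note that $H=0$ whenever $C=\mathrm{Id}$. With $H_0=d-\sum_D\operatorname{Tr}(C_D^{-1}S_D)$, we can write

$$U=\frac12\sum_Dp_D\operatorname{Tr}f(M_D)+\frac p2H_0+\big[T(C)-T(\mathrm{Id})\big].\tag{B.1}$$

The Schur complement inequality $C_D^{-1}\preceq(C^{-1})_D$ gives $H_0\ge0$. It also gives $T(C)\ge T(\mathrm{Id})$, because each $b_a$ lies in one block. So all three terms in (B.1) are nonnegative.

If $H_0=0$, the singleton patterns force $(C^{-1})_{cc}=\mathrm{Id}$ for every $c$. Then $\operatorname{Tr}(C+C^{-1})=2d$, so $C=\mathrm{Id}$. Hence $U(S)>0$ for $S\ne S^0$.

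Define $g_*^2=\sup H/(2U)$, the supremum being over $S\ne S^0$ with $F(S)<\infty$. Let $\rho_*=g_*\sqrt p$. If $g>g_*$, then $S^0$ is the only minimizer. If $g<g_*$, every minimizer has $F<F(S^0)$. It therefore has $H>0$, and so $C\neq\mathrm{Id}$.

For the integration task, $H=H_0$, which is positive when $C\ne\mathrm{Id}$. Thus $\rho_*>0$ for $K\ge2$. Let $\lambda_j$ be the eigenvalues of $C$, and put
$$\tau=\operatorname{Tr}C^{-1}-K=\sum_j\frac{(\lambda_j-1)^2}{\lambda_j}.$$
Convexity of $-\log$ gives the first of the following bounds, and the second is immediate:

$$T(C)-T_0\ge\frac{\tau}{2(\sigma^2-1)},\qquad\operatorname{Tr}C^2-K=\sum_j(\lambda_j-1)^2\le\lambda_{\max}\,\tau .\tag{B.2}$$

We have $C_D^{-1}\succeq2\,\mathrm{Id}-C_D$ and $\sum_D\operatorname{Tr}(C_DS_D)=\operatorname{Tr}C^2$. Hence $H\le\operatorname{Tr}C^2-K\le K\tau$. Then (B.1) yields
$$2U\ge\Big(p+\frac1{K(\sigma^2-1)}\Big)H,$$
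so $\rho_*<1$. ∎

## Appendix C. Solution for two contexts

We prove Theorem 3. Here $p_D=\frac14$, $\rho^2=g^2/2$ and $0<\eta\le1$.

### C.1 Reduction to two variables

We have $S_{\{c\}}=\mu_c$ and $S_{\{1,2\}}=C-\operatorname{diag}(\mu_1,\mu_2)$. Up to a constant,

$$4F=-\frac{(\mu_1+\mu_2)r^2}{\rho^2(1-r^2)}-\frac12\log(\mu_1\mu_2)-\frac12\log\frac{(1-\mu_1)(1-\mu_2)-r^2}{1-r^2}-4\log\Big(1-\frac1{\sigma^2(1-r^2)}\Big).$$

At fixed $r$ and $\mu_1+\mu_2$, this is uniquely minimized by $\mu_1=\mu_2=\mu$. Positivity of the $S_D$ then means $0<\mu<1-r$. The substitution $h=\mu r^2/(1-r^2)$ gives (9), again up to a constant.

Write $\Delta=(1-\mu)^2-h(2-\mu)$. For fixed $h\ge0$, this is a quadratic in $\mu$ with real roots, and $\mu$ ranges from $\eta h$ to the smaller root. On this interval, each term of $\Psi$ is convex in $\mu$, the first strictly so, and $\Psi$ diverges at both ends. There is therefore a unique minimizer $\mu(h)$, and it is smooth in $h$. Put $\psi(h)=\Psi(\mu(h),h)$.

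As $h$ increases to its largest value $h_{\max}$, the interval shrinks to a point and $\psi\to\infty$. At that point $\mu=\eta h$ and $\Delta=0$, that is,

$$r^2=1-\sigma^{-2},\qquad\mu=1-r .\tag{C.1}$$

### C.2 Strict convexity of $\psi$

To prove $\psi''>0$, it suffices to show that the Hessian of $\Psi$ is positive definite wherever $\partial_\mu\Psi=0$. Put

$$y=\frac{\eta h}{\mu-\eta h},\qquad L=1+4y,\qquad W=2-2\mu-h,\qquad X=\frac{\mu^2}\Delta .$$

The equation $\partial_\mu\Psi=0$ reads $\mu W=2L\Delta$. Hence $W>0$, and $\gamma=(2-\mu)/W\ge1$. The second derivative of $\Psi$ in the direction $(\alpha,\beta)$, multiplied by $\mu^2$, is

$$\mathcal H=4(1+y)^2(\alpha-\eta\beta)^2-3\alpha^2+2L^2(\alpha+\gamma\beta)^2-X\alpha(\alpha+\beta).$$

We have $W^2=4\Delta+4h+h^2$ and $h/\mu^2\ge\eta h/\mu=y/(1+y)$. Therefore

$$L^2=\frac{\mu^2W^2}{4\Delta^2}\ge X+\frac y{1+y}X^2 .\tag{C.2}$$

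In particular $X\le L^2$. Now let $X_0=4(1+y)^2-3=L^2-12y^2$. Since $X_0^2\ge(1+8y)^2\ge12y(1+y)$, the right side of (C.2) is at least $L^2$ at $X=X_0$. It is increasing in $X$, so $X\le X_0$.

If $\alpha=0$ and $\beta\ne0$, then $\mathcal H>0$. Otherwise take $\alpha=1$.

- If $\beta\le0$, the first two terms sum to at least $X_0\ge X$. Hence $\mathcal H\ge X\big[2(1+\gamma\beta)^2-\beta\big]>0$.
- If $\beta>0$, the last two terms sum to at least $2(1+\beta)^2-(1+\beta)$. Hence $\mathcal H\ge4(1-\eta\beta)^2-2+3\beta+2\beta^2$. This is positive for $\beta\ge1$. For $\beta<1$ it is at least $2-5\beta+6\beta^2$, which is positive.

Thus $\psi(h)-2h/\rho^2$ has a unique minimizer. At $h=0$ we have $\mu=\frac12$ and $\psi'(0)=3+8\eta$. So the minimizer is $h=0$ exactly when $2/\rho^2\le3+8\eta$, which gives (10).

Otherwise $\psi'(h)=2/\rho^2$. Then $h\asymp\rho_*-\rho$ near the threshold, and $h$ increases to $h_{\max}$ as $\rho\to0$.

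For given $r$, the equation $\mu W=2L\Delta$ is quadratic in $\mu$. When $r>0$, the difference of its two sides changes sign between $\mu=0$ and $\mu=1-r$, so it has exactly one root there. The continuous map $h\mapsto r$ is therefore injective, and hence increasing. With (C.1) and Theorem 1(b), this proves (a).

### C.3 Line attractors

By (7),

$$R_1=\mathrm{Id}-\frac{\mu}{1-r^2}\begin{pmatrix}r\\-1\end{pmatrix}\begin{pmatrix}r&-1\end{pmatrix}.$$

One eigenvalue is $1$, with eigenvector $(1,r)$. The other is $1-\mu(1+r^2)/(1-r^2)$, which lies in $(0,1)$ because $\mu<1-r$. Context 2 is symmetric, so Theorem 1(d) gives stability.

Let $\lambda\to1$ be the eigenvalue of $\ell_1$. Then $\ell_1=(\lambda-G_1')^{-1}\Gamma_1V\alpha$ with $\alpha=Z^T\ell_1\ne0$. By (A.8), $\alpha$ is asymptotically proportional to $(1,r)$. After normalization,

$$\ell_c=\sum_{k\ge0}G_c^k\,y_c+o(1),\qquad y_1=\Gamma_1(v_1+rv_2),\qquad y_2=\Gamma_2(v_2+rv_1).$$

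This has the right orientation, since $\ell_c\cdot v_c\to1+r^2$. From the matrices $S_D$ we read off
$$|y_c|^2\to1+(3-\mu)r^2,\qquad y_1\cdot y_2\to r(3-2\mu+r^2).$$

By Lemma 1(i), terms with different powers $k$ are asymptotically orthogonal. Each additional power multiplies squared norms by $g^2/2=\rho^2$, and products across contexts by $g^2/4=\rho^2/2$. Summing the two geometric series gives (11).

### C.4 Selection mechanism

We have $i_1-i_2=(\Pi_{\{1\}}-\Pi_{\{2\}})I_1/\sqrt N$. By (2) and (5), up to $o(1)$,

$$\Pi_{\{1\}}s_1=\Pi_{\{1\}}v_1,\qquad\Pi_{\{1\}}s_2=\Pi_{\{1\}}\big[rv_1+G^T(v_2-rv_1)\big],$$

and symmetrically on population $\{2\}$. The terms containing $G$ contribute $o(1)$ to (8), because $G$ is independent of $(V,I)$. By (6),

$$\frac{v_1\cdot\Pi_{\{1\}}I_1}{\sqrt N}\to\frac\mu{1-r^2},\qquad\frac{v_2\cdot\Pi_{\{2\}}I_1}{\sqrt N}\to-\frac{\mu r}{1-r^2}.$$

Input modulation thus tends to $\frac{1+r}2\cdot\frac{\mu(1+r)}{1-r^2}$, which is (12). It lies in $(0,1)$ because $0<\mu<1-r$. Its two special values follow from $(r,\mu)=(0,\frac12)$ and from (C.1). ∎

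## Appendix D. Large $K$ limit

We prove Theorem 4. Write $F=F_J+T$, and recall that $\rho^2=g^2/2$. Implied constants depend only on $\rho$ and $\sigma$.

### D.1 Upper bound

Let $k=\lceil K^{2/3}\rceil$, and let $\mathbf 1_D$ be the indicator vector of $D$. Define $w$ and $r$ by

$$w\binom{K-1}{k-1}=1-\rho^2,\qquad r=\frac{1-\rho^2}{1-\rho^2/2}\cdot\frac{k-1}{K-1}\asymp K^{-1/3}.$$

Take $C=(1-r)\,\mathrm{Id}+r\mathbf 1\mathbf 1^T$ and

$$S_D^*=g^2p_D\,C_D+w\,1_{\{|D|=k\}}\,\mathbf 1_D\mathbf 1_D^T .$$

The sum of these matrices has diagonal entries $\rho^2+(1-\rho^2)=1$. Its off-diagonal entries are $\rho^2r/2+(1-\rho^2)\frac{k-1}{K-1}=r$. So the sum is $C$, and $S^*\in\mathcal S$.

The argument of $f$ in (4) is the identity plus a term of rank at most one. Using $f(1+t)\le t$ for $t\ge0$,

$$F_J(S^*)\le\frac w{2g^2}\sum_{|D|=k}\mathbf 1_D^TC_D^{-1}\mathbf 1_D=\frac{K(1-\rho^2)}{2g^2\,(1+(k-1)r)}\lesssim K^{2/3}.$$

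Also $(C^{-1})_{cc}\le1/(1-r)$, so $T-T_0\lesssim Kr\lesssim K^{2/3}$.

### D.2 Lower bound

Let $F(S)<\infty$. We split off the part of $S_D$ that the random bulk cannot supply. Fix $\theta=(1+\rho^{-2})/2$, so that $\theta>1$ and $\theta\rho^2<1$. Put

$$X_D=g^2p_D\,C_D^{1/2}\Big(\frac{C_D^{-1/2}S_DC_D^{-1/2}}{g^2p_D}-\theta\Big)_+C_D^{1/2}.$$

Then $0\preceq X_D\preceq S_D\preceq X_D+\theta g^2p_DC_D$. Moreover $f(t)\ge(1-1/\theta)(t-\theta)_+$. These facts give

$$\sum_D\operatorname{Tr}X_D\ge(1-\theta\rho^2)K,\qquad\sum_D\operatorname{Tr}(C_DX_D)\le\operatorname{Tr}C^2,\qquad\sum_D\operatorname{Tr}(C_D^{-1}X_D)\lesssim F_J .$$

By Cauchy–Schwarz, the square of the first sum is at most the product of the other two. Hence

$$F_J\gtrsim K^2/\operatorname{Tr}C^2 .\tag{D.1}$$

The definition of $\tau$ gives $\lambda_{\max}\le\tau+2$. With (B.2), we obtain

$$F-T_0\gtrsim\tau+\frac{K^2}{K+\tau(\tau+2)}\gtrsim K^{2/3}.$$

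### D.3 Overlaps and stability

Suppose that $F(S)-T_0\lesssim K^{2/3}$, as holds for every minimizer. Then (B.2) gives $\tau\lesssim K^{2/3}$, and so $\lambda_{\max}\lesssim K^{2/3}$. By (D.1) and (B.2), for large $K$,

$$K^{4/3}\lesssim\operatorname{Tr}C^2-K\le\lambda_{\max}\,\tau\lesssim K^{4/3}.$$

Both overlap estimates follow. Since $F(S^0)-T_0$ is linear in $K$, the separate solution is not a minimizer for large $K$. This holds for every fixed $\rho<1$, so $\rho_*\to1$.

Finally, consider the matrices $R_c$ of the trial point $S^*$. All their entries are positive when $k\ge3$. The positive vector $e_c^TC$ is a left eigenvector with eigenvalue $1$, because
$$e_c^TCR_c=e_c^T\sum_{D\ni c}S_D^*=e_c^TC.$$
By the Perron–Frobenius theorem, this eigenvalue is simple and all the others have modulus below $1$. By Section A.6, the network is stable w.h.p. under $Q$ when $S(V)\to S^*$.

By (A.5), stable solutions therefore have probability at least $e^{-NF(S^*)-o(N)}$. Their entropy cost lies asymptotically between $\min F$ and $F(S^*)$. By (A.6), a network conditioned to be a stable solution has $F(S)\le F(S^*)+1$ w.h.p., so the overlap estimates apply to it as well. ∎
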